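# A short proof of the limit theorems for joint jumps of price and volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an Itô semimartingale with stochastic volatility, observed on a grid whose mesh goes to $0$. The tests of Jacod and Todorov for simultaneous jumps of $X$ and its volatility rest on a law of large numbers and two central limit theorems. We obtain all three from one short argument. Each large increment is attached to the largest jump it contains, so that the statistic becomes a series indexed by the jump times, and the limit is taken term by term. The argument removes several restrictions on the tuning parameters. One functional assertion of the original central limit theorem is false as printed, and we prove a corrected form of it.

## 1. Introduction

A jump in an asset price is harder to hedge if the volatility jumps at the same moment. Jacod and Todorov [12] showed how to decide from one discretely observed path whether this happens. Their statistic keeps the increments which exceed a threshold, estimates the volatility on a window to the left and to the right of each of them, and sums a function of these three numbers. Their main results are Theorems 3.1–3.3 of [12]: a law of large numbers, a central limit theorem, and a second central limit theorem for the degenerate case of no common jumps.

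The difficulty comes from the infinitely many small jumps. In [12] the filtration is enlarged by the jumps above a fixed level, and the remaining jumps are handled separately for each theorem. The central limit theorem takes ten steps, one of which excludes intervals containing two sizeable jumps. The degenerate case needs further decompositions when the jumps have infinite variation.

Our proof rests on two observations. First, with probability tending to one, every increment above the threshold is at most a constant times the largest jump inside it. Attaching the increment to that jump turns the statistic into a series over the jump times, whose terms can be bounded pathwise. Second, the estimation error at a jump time has a left part, which is predictable, and a right part, which lies in the future. The compensation formula therefore carries moment bounds from deterministic times over to jump times. Each theorem then reduces to a Taylor expansion for one term and a dominating bound for the series. The filtration is never enlarged, several jumps may share an interval, and finite and infinite variation are treated together.

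The hypotheses we need are weaker than those of [12] (Remark 3.4). One assertion, however, has to be changed. The Skorokhod convergence in Theorem 3.2(i) of [12] fails, because the statistic records each jump one window late (Remark 3.5). We prove finite-dimensional convergence for exactly the processes considered there, and Skorokhod convergence once the delay is removed.

Several ingredients are known. Thresholding is due to Mancini [13]. The general method behind [12] is developed by Jacod and Protter [11], whose Chapters 9 and 13 treat truncated functionals and local volatility estimators. Related co-jump statistics are studied in [9, 10], and for noisy data in [4]. That a large sum must contain a large summand is a classical idea [7], and Aït-Sahalia and Jacod [1, 2] compare large increments with large jumps in the present setting. Lemma 5.4 below is Proposition 8.2 of [12], and its proof is a shortened form of theirs, a mixing argument in the sense of Rényi [14]. For stable-like jumps, expansions of the local estimator finer than our Lemma 5.2 are given in [6]. What we add is the reduction to a dominated series.

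Section 2 gives the assumptions and Section 3 the theorems. Section 4 concludes, and Section 5 contains the proofs, which use no result of [12].

## 2. Setting and assumptions

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ let
$$
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta1_{\{|\delta|\le1\}})*(\mu-\nu)_t+(\delta1_{\{|\delta|>1\}})*\mu_t. \tag{2.1}
$$
Here $W$ is an $(\mathcal F_t)$-Brownian motion and $\mu$ is an $(\mathcal F_t)$-Poisson random measure on $\mathbb R_+\times E$ with compensator $\nu(ds,dz)=ds\,\lambda(dz)$, where $\lambda$ is $\sigma$-finite. The processes $b,\sigma$ are progressive, $\delta$ is predictable, and $*$ denotes integration against a random measure. We write $c=\sigma^2$ and agree that $0^0=0$. The assumptions are those of [12], with $r\in[0,2)$ and $v\in(0,1]$.

**Assumption (H-$r$).** The process $b$ is locally bounded. The process $\sigma$ is càdlàg, and $\sigma_t\sigma_{t-}$ is never $0$. Moreover $|\delta(t,z)|\le\Gamma_t\gamma(z)$, with $\Gamma$ locally bounded, $\gamma$ nonrandom and $\int(\gamma^r\wedge1)\,d\lambda<\infty$.

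**Assumption (K-$v$).** We have $\sigma=\Sigma(Z,\overline Z)$ with $\Sigma\in C^1(\mathbb R^2)$, where:

(a) $Z$ has the form (2.1), with its own coefficients and driving terms. Its drift and diffusion coefficients are locally bounded, and the latter is $0$ if $v>1/2$. Its jump coefficient satisfies the bound in (H-$r$) with the exponent $r'=2\wedge(1/v)$.

(b) $\overline Z$ is adapted, and $|\overline Z_{t+s}-\overline Z_t|\le\Gamma'_{t+s}s^v$ for $0<s\le1$, with $\Gamma'$ locally bounded.

## 3. Limit theorems for functionals of jumps and volatility

For a Borel function $F$ on $\mathbb R\times(0,\infty)^2$, the target is
$$
U(F)_t=\sum_{s\le t}F(\Delta X_s,c_{s-},c_s)1_{\{\Delta X_s\ne0\}}.
$$
Let $\Delta_n\to0$ and $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. The threshold $u_n$ and the integer window $k_n$ satisfy
$$
u_n\asymp\Delta_n^\varpi,\qquad k_n\asymp\Delta_n^{-\rho},\qquad 0<\varpi<\tfrac12,\quad0<\rho<1. \tag{3.1}
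$$
Fix an integer $w\ge2$. For $l\in\{k_n,wk_n\}$ put
$$
\widehat c(l)_i=\frac1{l\Delta_n}\sum_{j=i+1}^{i+l}(\Delta^n_jX)^21_{\{|\Delta_j^nX|\le u_n\}},
$$
$$
U(F,l)_t=\sum_{i=l+1}^{[t/\Delta_n]-l}F\big(\Delta_i^nX,\widehat c(l)_{i-l-1},\widehat c(l)_i\big)1_{\{|\Delta_i^nX|>u_n\}}.
$$
An estimator equal to $0$ is replaced by $1$ when it is an argument of $F$.

**Throughout, (H-$r$), (K-$v$) and (3.1) are in force**, and $R\subset\mathbb R$ is a set with finite complement such that a.s. $\Delta X_s\in R$ for all $s$. In particular, $R$ is a neighborhood of $0$.

### 3.1. The law of large numbers

**Theorem 3.1.** *Let $F$ be continuous at every point of $R\times(0,\infty)^2$, and assume one of the following, for some $\varepsilon,K>0$:*

*(a) $F(x,y,z)=0$ for $|x|\le\varepsilon$;*

*(b) $r=0$;*

*(c) $|F(x,y,z)|\le K|x|^r(1+y+z)$ for $|x|\le\varepsilon$.*

*Then $U(F,k_n)\to U(F)$ in probability for the Skorokhod topology.*

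### 3.2. The central limit theorems

Let $(T_m)$ be a sequence of stopping times exhausting the jumps of $X$, and set $\pi_m=(\Delta X_{T_m},c_{T_m-},c_{T_m})$. On an extension of the space, take i.i.d. standard normal variables $V_m^\pm,V_m'^\pm$, independent of $\mathcal F$, and let
$$
\widehat V_m^\pm=\tfrac1w\big(V_m^\pm+\sqrt{w-1}\,V_m'^\pm\big).
$$
With sums over the $m$ such that $T_m\le t$ and $\Delta X_{T_m}\neq0$, define
$$
\mathcal U(V)_t=\sqrt2\sum_m\big(F_2'(\pi_m)c_{T_m-}V_m^-+F_3'(\pi_m)c_{T_m}V_m^+\big),
$$
$$
\overline{\mathcal U}(V)_t=\sum_mc_{T_m}^2\big(F_{22}''(\pi_m)(V_m^-)^2+2F_{23}''(\pi_m)V_m^-V_m^++F_{33}''(\pi_m)(V_m^+)^2\big),
$$
and likewise with $\widehat V$ in place of $V$. Under the hypotheses of the respective theorems these series converge absolutely, because $\sum_{s\le t}|\Delta X_s|^r<\infty$. Their $\mathcal F$-conditional laws do not depend on the choice of $(T_m)$.

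Both theorems require
$$
\rho<2\varpi(2-r)\wedge\frac{2v}{1+2v}. \tag{3.2}
$$
We also need the error process with the delay removed,
$$
\Xi^n(l)_t=\sqrt{k_n}\,\big(U(F,l)_{t+l\Delta_n}-U(F)_{\Delta_n[t/\Delta_n]}\big).
$$

**Theorem 3.2.** *Assume (3.2), let $F$ be $C^1$ on $R\times(0,\infty)^2$, and assume one of the following.*

*(i) Either $r=0$, or $F(x,y,z)=0$ for $|x|\le\varepsilon$, for some $\varepsilon>0$.*

*(ii) We have $r>0$, $F(0,y,z)=0$, and $|F_2'|+|F_3'|\le K|x|^r$ for $|x|\le\varepsilon$, for some $\varepsilon,K>0$. Moreover $|x|^{1-p}F_1'$ is locally bounded on $R\times(0,\infty)^2$ for some $p\ge1$ with $\rho\le2\varpi(p-r)$.*

*Then*
$$
\Big(\sqrt{k_n}\big(U(F,k_n)_t-U(F)_t\big),\ \sqrt{k_n}\big(U(F,wk_n)_t-U(F)_t\big)\Big) \tag{3.3}
$$
*converges stably in law to $(\mathcal U(V)_t,\mathcal U(\widehat V)_t)$, jointly for any finite set of times $t$. The processes $(\Xi^n(k_n),\Xi^n(wk_n))$ converge stably in law to $(\mathcal U(V),\mathcal U(\widehat V))$ for the Skorokhod topology.*

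For the degenerate case, let $A\subset\mathbb R$ be a Borel set which either contains or is disjoint from some neighborhood of $0$, and suppose that
$$
\begin{aligned}
x\in A&\ \Rightarrow\ F(x,y,y)=F_2'(x,y,y)=F_3'(x,y,y)=0,\\
x\notin A&\ \Rightarrow\ F(x,y,z)=0.
\end{aligned}\tag{3.4}
$$
Let $\Omega_t^A$ be the event that $\Delta\sigma_s=0$ for all $s\le t$ with $\Delta X_s\in A\setminus\{0\}$.

**Theorem 3.3.** *Assume (3.2), (3.4) and $\rho<1/2$. Let $F$ be $C^1$ on $R\times(0,\infty)^2$, and $C^2$ in $(y,z)$ for each $x\in R$. Assume one of the following.*

*(i) Condition (i) of Theorem 3.2 holds.*

*(ii) We have $r>0$, $\varpi\ge1/(4-r)$, and $|F_{22}''|+|F_{23}''|+|F_{33}''|\le K|x|^r$ for $|x|\le\varepsilon$, for some $\varepsilon,K>0$.*

*Then, in restriction to $\Omega_t^A$, the variables $(k_nU(F,k_n)_t,\,k_nU(F,wk_n)_t)$ converge stably in law to $(\overline{\mathcal U}(V)_t,\overline{\mathcal U}(\widehat V)_t)$.*

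**Remark 3.4.** The limits are those of [12]. Theorem 3.2(ii) of [12] assumes in addition that
$$
p>1+\frac r2,\qquad\varpi<\frac1{2r},\qquad\rho<\frac{2p-2-r}{r},
$$
and it concerns a fixed time only. Theorem 3.3(ii) of [12] assumes $\rho<\varpi(4-r)-1$, which is stronger than $\varpi\ge1/(4-r)$.

**Remark 3.5.** Theorem 3.2(i) of [12] asserts Skorokhod convergence of the processes (3.3) themselves. This cannot hold. Let $X$ be the sum of $W$ and a standard Poisson process with first jump time $S$, and let $F\equiv1$. Then $U(F)_S=1$, while $U(F,k_n)_S$ involves only Brownian increments. With probability tending to one, no Brownian increment in $[0,1]$ exceeds $u_n$. On $\{S\le1\}$ the first component of (3.3) then equals $-\sqrt{k_n}$ at time $S$, so the sequence is not tight.

## 4. Conclusion

The tests in Section 4 of [12] use the limit theorems only at the terminal time, so Remark 3.5 does not affect them. The weaker hypotheses matter when the jumps are very active. For $r=3/2$, $v=1/2$ and $p=2$, parts (ii) of the two central limit theorems in [12] require $\rho<1/3$ and $\rho<1/4$, respectively. Here both hold for any $\rho<1/2$, provided $\varpi$ is close enough to $1/2$.

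## 5. Proofs

### 5.1. Preliminaries

We write $u=u_n$, $k=k_n$, $h=l\Delta_n$ for $l\in\{k,wk\}$, and $I_i=((i-1)\Delta_n,i\Delta_n]$. We take $n$ so large that $\sqrt{\Delta_n}\le u\le1$ and $2h\le1$. Constants $K$ and terms $o(\cdot)$ are nonrandom and uniform in all time indices.

By the usual localization ([11], Section 4.4.1), we may assume that $X=X_0+\int b\,ds+\int\sigma\,dW+\delta*(\mu-\nu)$, with a new drift $b$, and that
$$
|b|+|\sigma|+1/|\sigma|\le K,\qquad|\delta(t,z)|\le\gamma(z)\le K,\qquad\int\gamma^r\,d\lambda<\infty. \tag{5.1}
$$
We may also assume that, for $q\ge1$, $t\le1$ and every finite stopping time $S$,
$$
\mathbb E\Big(\sup_{s\le t}|\sigma_{S+s}-\sigma_S|^q\,\Big|\,\mathcal F_S\Big)\le K_q\,t^{(qv)\wedge1}. \tag{5.2}
$$

Indeed, take stopping times $\tau_C\uparrow\infty$ before which $1/|\sigma|$, $Z$, $\overline Z$, the locally bounded processes of Section 2, and the jump bounds $\gamma$ at the Poisson atoms are all at most $C$ in absolute value. Discard the atoms with bound above $C$. From $\tau_C$ on, freeze $\sigma$ at $\sigma_{\tau_C-}$ (at $1$ if $\tau_C=0$) and switch off the other coefficients. This changes nothing before $\tau_C$ and creates no jump of $X$. The Burkholder–Davis–Gundy (BDG) inequality gives $\mathbb E(\sup_{s\le t}|Z_{S+s}-Z_S|^{r'}\mid\mathcal F_S)\le Kt$ for the modified $Z$. Since $\Sigma$ is Lipschitz on $[-C,C]^2$ and $\sigma$ is bounded, (5.2) follows. The same bound then holds for $c$.

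For $(T_m)$ we take the times of the atoms $(T_m,z_m)$ of $\mu$ with $\gamma_m:=\gamma(z_m)>0$. They are enumerated by listing chronologically the atoms in each class $\{1/j<\gamma\le1/(j-1)\}$, $j\ge1$. These are a.s. distinct, positive, finite stopping times, and $|\Delta X_{T_m}|\le\gamma_m$. They are independent of $W$, because a Brownian motion and a Poisson measure relative to the same filtration are independent ([8], Theorem II.6.3).

For $\sqrt{\Delta_n}\le\theta\le1$, let $X^\theta$ be $X$ with the jumps at the atoms with $\gamma_m>\theta$ removed. Then
$$
X^\theta=X_0+\int b^\theta ds+\int\sigma\,dW+M^\theta,\qquad M^\theta=(\delta1_{\{\gamma\le\theta\}})*(\mu-\nu),
$$
with $b^\theta=b-\int_{\{\gamma>\theta\}}\delta\,d\lambda$. By (5.1), for $q\ge2$,
$$
\lambda(\gamma>\theta)\le K\theta^{-r},\qquad\int(\gamma\wedge\theta)^qd\lambda\le K\theta^{q-r},\qquad|b^\theta|\le K(1+\theta^{1-r})\le K/\theta. \tag{5.3}
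$$
Kunita's inequality ([3], Theorem 4.4.23) says that if $|\delta'|\le g(z)$ and $q\ge2$, the supremum of $|\delta'*(\mu-\nu)|$ over $[0,t]$ has $q$th moment at most $K_q\big((t\int g^2d\lambda)^{q/2}+t\int g^qd\lambda\big)$. Together with BDG, it yields
$$
\mathbb E\Big(\sup_{s\le\Delta_n}|X^\theta_{S+s}-X_S^\theta|^q\,\Big|\,\mathcal F_S\Big)\le K_q\big(\Delta_n^{q/2}+\Delta_n\theta^{q-r}\big). \tag{5.4}
$$
For $q=2$ the right side is at most $K\Delta_n$, and this bound also holds for $X$ itself.

### 5.2. Estimates

**Lemma 5.1.** *There is a constant $N\ge1$ such that, for each $T$, the following event $\Omega_n$ has probability tending to one: every interval $I_i$ which meets $[0,T]$ and satisfies $|\Delta_i^nX|>u$ contains a time $s$ with $|\Delta_i^nX|\le N|\Delta X_s|$.*

*Proof.* Take $\theta=\sqrt{\Delta_n}$. By (5.4) with $q$ large,
$$
\mathbb P(|\Delta_i^nX^\theta|>u/2)\le K_q(\sqrt{\Delta_n}/u)^q\le K\Delta_n^2.
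$$
The number of atoms in $I_i$ with $\gamma_m>\theta$ is Poisson with mean at most $K\Delta_n^{1-r/2}$. It therefore exceeds $N_0=\lceil4/(2-r)\rceil$ with probability at most $K\Delta_n^2$.

With probability tending to one, neither exception occurs in any interval meeting $[0,T]$. Then $|\Delta_i^nX|>u$ implies that $\Delta_i^nX-\Delta_i^nX^\theta$, a sum of at most $N_0$ jumps, has absolute value at least $|\Delta_i^nX|/2$. Take $N=2N_0$. ∎

Next we compare $\widehat c(l)_i$ with its Brownian counterpart $\eta(l)_i=h^{-1}\sum_{j=i+1}^{i+l}(\Delta_j^nW)^2$.

**Lemma 5.2.** *Let $i\ge0$, $\tau=i\Delta_n$ and $Q=\widehat c(l)_i-c_\tau\eta(l)_i$. Then*
$$
\begin{aligned}
\mathbb E(|Q|\mid\mathcal F_\tau)&\le K(u^{2-r}+h^v)+o(k^{-1/2}),\\
\mathbb E(Q^2\mid\mathcal F_\tau)&\le K\big(u^{4-2r}+h^{(2v)\wedge1}+u^{4-r}/h\big)+o(k^{-1}).
\end{aligned}\tag{5.5}
$$

*Proof.* Expectations are conditional on $\mathcal F_\tau$. The index $j$ runs from $i+1$ to $i+l$, and $J=(\tau,\tau+h]$.

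*Step 1.* Put
$$
B_j=\sum_{T_m\in I_j}(\gamma_m\wedge u)^2+(\Delta_j^nX^u)^21_{\{|\Delta_j^nX^u|>u\}}.
$$
We have
$$
\big|(\Delta_j^nX)^21_{\{|\Delta_j^nX|\le u\}}-(\Delta_j^nX^u)^2\big|+\sum_{s\in I_j}(\Delta X_s^u)^2\le B_j. \tag{5.6}
$$
Indeed, if $|\Delta_j^nX^u|>u$, the first term is at most $(\Delta_j^nX^u)^2$. Otherwise it is at most $u^2$, and it vanishes unless $I_j$ contains an atom with $\gamma_m>u$. The atoms with $\gamma_m\le u$ account for the second term.

By (5.3), the Poisson sum in $B_j$ has mean at most $K\Delta_nu^{2-r}$ and variance at most $K\Delta_nu^{4-r}$. For the other part of $B_j$, use $|x|^{2q}1_{\{|x|>u\}}\le u^{2q-q'}|x|^{q'}$ and (5.4), with $q'\ge4$ so large that $(\sqrt{\Delta_n}/u)^{q'}\le K\Delta_n$. Since $\Delta_n\le u^r$, we get $\mathbb E(B_j^q\mid\mathcal F_{(j-1)\Delta_n})\le K\Delta_nu^{2q-r}$ for $q=1,2$. Hence, by successive conditioning,
$$
\mathbb E\sum_jB_j\le Khu^{2-r},\qquad\mathbb E\Big(\sum_jB_j\Big)^2\le K(h^2u^{4-2r}+hu^{4-r}). \tag{5.7}
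$$

*Step 2.* For $s\in I_j$ let $H_s=X^u_{s-}-X^u_{(j-1)\Delta_n}$ and $G_s=\sigma_\tau(W_s-W_{(j-1)\Delta_n})$. Itô's formula for $(\Delta_j^nX^u)^2$ and $(\Delta_j^nW)^2$, together with (5.6), gives
$$
h|Q|\le\sum_jB_j+\int_J|c_s-c_\tau|\,ds+2\int_J|H_sb_s^u|\,ds+2|L|, \tag{5.8}
$$
where
$$
L=\int_J\big((H_s-G_s)\sigma_s+G_s(\sigma_s-\sigma_\tau)\big)\,dW_s+\int_JH_s\,dM_s^u.
$$
By (5.2), the second term of (5.8) has $q$th moment at most $Kh^{q+(qv)\wedge1}$. Since $\mathbb EH_s^2\le K\Delta_n$, the third term has $L^2$ norm at most
$$
Kh\sqrt{\Delta_n}(1+u^{1-r})\le Kh(\sqrt{\Delta_n}+u^{2-r}),
$$
and $\sqrt{\Delta_n}=o(k^{-1/2})$.

Finally, (5.2), (5.3) and the Cauchy–Schwarz inequality give
$$
\mathbb E(H_s-G_s)^2\le K\Delta_n\big(\Delta_n/u^2+h^{(2v)\wedge1}+u^{2-r}\big)=o(\Delta_n),
$$
$$
\mathbb E\big(G_s^2(\sigma_s-\sigma_\tau)^2\big)=o(\Delta_n),\qquad\mathbb EH_s^2\int_{\{\gamma\le u\}}\gamma^2d\lambda=o(\Delta_n).
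$$
By the Itô isometry, $\mathbb EL^2=h\,o(\Delta_n)=h^2o(1/k)$. Insert these bounds and (5.7) into (5.8). ∎

We now pass to the jump times. For nonnegative processes $\xi^n$ and numbers $\alpha_n>0$, write $\xi^n\preceq\alpha_n$ if, for all $T$ and all Borel $g\ge0$,
$$
\mathbb E\sum_{T_m\le T}g(\gamma_m)\xi^n(T_m)\le K_T\,\alpha_n\int_{\{\gamma>0\}}g(\gamma)\,d\lambda. \tag{5.9}
$$
Taking $g=1_{(a,\infty)}$ with $a$ small and $T$ large shows that then $\xi^n(T_m)=O_{\mathbb P}(\alpha_n)$ for each $m$. By the compensation formula, each of the following conditions implies (5.9):

- **(P)** $\xi^n$ is predictable and $\int_0^T\mathbb E\xi^n(s)\,ds\le K_T\alpha_n$;
- **(S)** $\mathbb E(\xi^n(T_m)\mid\mathcal F_{T_m})\le K\alpha_n$ for all $m$.

For $s\in I_i$, put $i_+=i$, $i_-=i-l-1$, $\tau_\pm=i_\pm\Delta_n$ and $c_{s+}=c_s$. Define
$$
\widehat c^{\,l}_\pm(s)=\widehat c(l)_{i_\pm},\qquad\eta^l_\pm(s)=\eta(l)_{i_\pm},\qquad e_\pm^l(s)=\widehat c^{\,l}_\pm(s)-c_{s\pm},
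$$
$$
d_\pm^l(s)=e_\pm^l(s)-c_{\tau_\pm}\big(\eta_\pm^l(s)-1\big).
$$
When $i\le l$ we set $e_-^l=d_-^l=\eta_-^l-1=0$. Let $\operatorname{osc}_n(s)$ be the oscillation of $X$ on $[(i-1)\Delta_n,s)$ plus its oscillation on $[s,i\Delta_n]$.

**Lemma 5.3.** *(a) We have $\operatorname{osc}_n\preceq\sqrt{\Delta_n}$ and $|e_\pm^l|\preceq o(1)$.*

*(b) Under (3.2), $|d_\pm^l|\preceq o(k^{-1/2})$ and $|e_\pm^l|\preceq k^{-1/2}$.*

*(c) If moreover $\rho<1/2$ and $\varpi\ge1/(4-r)$, then $(e_\pm^l)^2\preceq1/k$.*

*Proof.* The first oscillation and all quantities with a minus sign are predictable, and for them we use (P). For the second oscillation and the quantities with a plus sign we use (S). On $\{T_m\in I_i\}$ one may condition first on $\mathcal F_{i\Delta_n}$ and then on $\mathcal F_{T_m}$.

The bound for $\operatorname{osc}_n$ thus follows from the remark after (5.4). Since $\eta(l)_i$ is independent of $\mathcal F_{i\Delta_n}$, with mean $1$ and variance $2/l$, we get $|\eta_\pm^l-1|^q\preceq k^{-q/2}$ for $q=1,2$.

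Next, $d_\pm^l(s)$ is the variable $Q$ of Lemma 5.2 for the index $i_\pm$, plus $c_{\tau_\pm}-c_{s\pm}$. Apply (5.2) to this last difference, with $S=\tau_-$ or $S=T_m$. It follows that $|d_\pm^l|$ and $(d_\pm^l)^2$ are $\preceq$ the respective right sides of (5.5).

The first right side is always $o(1)$, and it is $o(k^{-1/2})$ under (3.2). In case (c) the second is $O(1/k)$, because $ku^{4-2r}$, $kh^{2v}$, $kh$ and $u^{4-r}/\Delta_n$ are all bounded. ∎

Replacing a zero estimator by $1$ multiplies $|e_\pm^l|$ by at most a constant, by (5.1). At a fixed $T_m$ it happens with probability tending to $0$, by (a). This convention can therefore be ignored below.

### 5.3. The stable convergence of the local estimators

**Lemma 5.4.** *Under (3.2), for every $m_0$, the vectors $\sqrt k\,\big(e_\pm^k(T_m),e_\pm^{wk}(T_m)\big)_{m\le m_0}$ converge stably in law to $\big(\sqrt2\,c_{T_m\pm}V_m^\pm,\ \sqrt2\,c_{T_m\pm}\widehat V_m^\pm\big)_{m\le m_0}$.*

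*Proof.* By Lemma 5.3(b), $\sqrt k\,d^l_\pm(T_m)\to0$ in probability. Also $c_{\tau_\pm}\to c_{T_m\pm}$ a.s. So let $\chi^n$ be the vector with components $\sqrt k(\eta^l_\pm(T_m)-1)$, and let $\chi=\sqrt2(V_m^\pm,\widehat V_m^\pm)_{m\le m_0}$. It suffices to show that
$$
\mathbb E(\Psi f(\chi^n))\to\mathbb E(\Psi)\,\mathbb Ef(\chi)
$$
for bounded $\mathcal F$-measurable $\Psi$ and bounded continuous $f$.

By conditioning, we may take $\Psi$ to be a function of $W$ and $(T_m)_{m\le m_0}$. By independence and dominated convergence, we may then treat the $T_m$ as distinct positive constants. By density in $L^1$, we may take $\Psi$ to be a bounded continuous function of finitely many values of $W$.

Let $D_n$ be the union of the windows entering $\chi^n$. The process $\int1_{D_n^c}\,dW$ is independent of $\chi^n$, and it converges to $W$ in $L^2$ at each time. Hence $\operatorname{Cov}(\Psi,f(\chi^n))\to0$.

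For large $n$ the $2m_0$ long windows are disjoint. Each consists of a short window of $k$ increments and $(w-1)k$ further increments. The ordinary central limit theorem gives $\chi^n\to\chi$ in law. ∎

### 5.4. The statistic as a series

Let $i_m$ be the index with $T_m\in I_{i_m}$, and put
$$
x_m=\Delta X_{T_m},\qquad x_m^n=\Delta^n_{i_m}X,\qquad o_m=\operatorname{osc}_n(T_m).
$$
Call $m$ *selected* if $|x_m^n|>u$ and $T_m$ is the first time at which $|\Delta X|$ attains its maximum over $I_{i_m}$. Set
$$
Y_m^l=F\big(x_m^n,\widehat c^{\,l}_-(T_m),\widehat c^{\,l}_+(T_m)\big)1_{\{m\text{ selected},\ i_m>l\}},\qquad Y_m=F(\pi_m)1_{\{x_m\ne0\}}.
$$
On $\Omega_n$, each interval meeting $[0,T]$ whose increment exceeds $u$ contains exactly one selected atom. So, for $t\le T$,
$$
U(F,l)_{t+h}=\sum_mY_m^l1_{\{i_m\Delta_n\le t\}},\qquad U(F)_{\Delta_n[t/\Delta_n]}=\sum_mY_m1_{\{i_m\Delta_n\le t\}}. \tag{5.10}
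$$
Moreover, on $\Omega_n\cap\{T_m\le T\}$,
$$
|x_m^n-x_m|\le o_m,\qquad
\begin{cases}
u<|x_m^n|\le N|x_m|&\text{if $m$ is selected},\\
|x_m|\le u+o_m&\text{otherwise}.
\end{cases}\tag{5.11}
$$
For the last inequality, note that either $|x_m^n|\le u$, or $I_{i_m}$ contains another jump at least as large as $|x_m|$. Every other jump in $I_{i_m}$ has size at most $o_m$.

For fixed $m$ we have $o_m\to0$. Hence, with probability tending to one, $i_m>l$ and
$$
m\text{ is selected}\iff x_m\ne0. \tag{5.12}
$$

The next lemma is a dominated convergence theorem for such series.

**Lemma 5.5.** *Let $\zeta_m^n$ and $\zeta_m$ be random vectors, absolutely summable over $\{m:T_m\le T\}$ for each $T$. Let $t_m^n\ge T_m$ be random times with $t_m^n\to T_m$. Assume:*

*(A) For each $m_0$, $(\zeta_m^n)_{m\le m_0}$ converges stably in law to $(\zeta_m)_{m\le m_0}$.*

*(B) Either $r=0$, or for each $T$ there are $a>0$ and $\xi^n\preceq1$ such that, on $\Omega_n$,*
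$$
|\zeta_m^n|\le\gamma_m^r\,\xi^n(T_m)\qquad\text{whenever }T_m\le T\text{ and }\gamma_m\le a.
$$

*Then the processes $\sum_m\zeta_m^n1_{\{t_m^n\le t\}}$ converge stably in law to $\sum_m\zeta_m1_{\{T_m\le t\}}$ for the Skorokhod topology.*

*Proof.* The sums over $m\le m_0$ converge by (A), since the $T_m$ are distinct and positive. Their limits converge locally uniformly to the full series as $m_0\to\infty$. By the standard approximation theorem ([5], Theorem 3.2), it remains to show that, for $T,\beta>0$,
$$
\lim_{m_0\to\infty}\limsup_n\mathbb P\Big(\sum_{m>m_0,\ T_m\le T}|\zeta_m^n|>\beta\Big)=0.
$$
If $r=0$, only finitely many $T_m$ lie in $[0,T]$, and this is clear. Otherwise fix $a'\in(0,a]$. Only finitely many $T_m\le T$ have $\gamma_m>a'$. By (B), (5.9) and Markov's inequality, the double limit is thus at most $K_T\beta^{-1}\int_{\{\gamma\le a'\}}\gamma^rd\lambda$. Let $a'\to0$. ∎

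The limit has no fixed time of discontinuity. The lemma therefore also gives joint stable convergence of finitely many coordinates, each evaluated along its own convergent sequence of deterministic times.

Below we decrease $\varepsilon$ so that $[-\varepsilon,\varepsilon]\subset R$, and we take $a=\varepsilon/N$. By (5.11), a selected $m$ with $\gamma_m\le a$ has $|x_m^n|\le N\gamma_m\le\varepsilon$. If $F$ vanishes for $|x|\le\varepsilon$, it follows that $Y_m^l=Y_m=0$ whenever $\gamma_m\le a$. So **(B) is automatic in cases (a) and (b) of Theorem 3.1 and in case (i) of Theorems 3.2 and 3.3.** From now on, $e_\pm^l$ and $\widehat c^{\,l}_\pm$ are evaluated at $T_m$.

### 5.5. Proof of Theorem 3.1

In view of (5.10), we apply Lemma 5.5 with $\zeta_m^n=Y_m^k$, $\zeta_m=Y_m$ and $t_m^n=(i_m+k)\Delta_n$.

By Lemma 5.3(a), $(x_m^n,\widehat c^{\,k}_-,\widehat c^{\,k}_+)\to\pi_m$ in probability, and $F$ is a.s. continuous at $\pi_m$. With (5.12), this gives (A). In case (c), for $\gamma_m\le a$,
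$$
|Y_m^k|\le K\gamma_m^r(1+|e_-^k|+|e_+^k|),
$$
which gives (B). Stable convergence to a limit defined on $\Omega$ is convergence in probability. ∎

### 5.6. Proof of Theorem 3.2

By (5.10), the claim about $\Xi^n$ follows from Lemma 5.5 with $\zeta_m^n=\sqrt k\,(Y_m^l-Y_m)_{l=k,wk}$ and $t_m^n=i_m\Delta_n$, once (A) and (B) are checked.

*Step 1: condition (A).* We have $\sqrt k\,|x_m^n-x_m|=O_{\mathbb P}(\sqrt{k\Delta_n})$, which tends to $0$. By (5.12) and the differentiability of $F$ at $\pi_m$,
$$
\sqrt k\,(Y_m^l-Y_m)=\sqrt k\,\big(F_2'(\pi_m)e_-^l+F_3'(\pi_m)e_+^l\big)1_{\{x_m\ne0\}}+o_{\mathbb P}(1).
$$
Lemma 5.4 gives (A), with the summands of $(\mathcal U(V),\mathcal U(\widehat V))$ as limits.

*Step 2: condition (B) in case (ii).* Note that $p>r$. Let $\gamma_m\le a$ and $\phi(x)=F(x,c_{T_m-},c_{T_m})$. Since $c$ stays in a compact subset of $(0,\infty)$, we have $|\phi'(x)|\le K|x|^{p-1}$ and $|\phi(x)|\le K|x|^p$ on $[-\varepsilon,\varepsilon]$.

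If $i_m\le l$, then $|Y_m^l-Y_m|=|Y_m|\le K|x_m|^r$. If $i_m>l$, then (5.11) leaves three cases.

- If $m$ is selected, then $|x_m|>u/N$. Changing first the last two arguments of $F$, and then the first, we get
$$
|Y_m^l-Y_m|\le K|x_m|^r(|e_-^l|+|e_+^l|)+K|x_m|^{p-1}o_m.
$$
- If $m$ is not selected and $|x_m|>2u$, then $|x_m|\le2o_m$. So $|Y_m^l-Y_m|=|Y_m|\le K|x_m|^{p-1}o_m$.
- If $m$ is not selected and $|x_m|\le2u$, then $|Y_m^l-Y_m|=|Y_m|\le K|x_m|^ru^{p-r}$.

For $u/N\le|x|\le\varepsilon$ we have $|x|^{p-1}\le K|x|^r(1+u^{p-r-1})$. So the inequality in (B) holds with
$$
\xi^n=K\sqrt k\sum_{l=k,wk}\Big(|e_-^l|+|e_+^l|+u^{p-r}+(1+u^{p-r-1})\operatorname{osc}_n+1_{(0,l\Delta_n]}\Big).
$$
Lemma 5.3 and (P) give $\xi^n\preceq1$. Indeed, $\sqrt k\,u^{p-r}$ is bounded by hypothesis, $\sqrt{\Delta_n}\le u$, and $k^{3/2}\Delta_n\to0$ because (3.2) forces $\rho<2/3$.

*Step 3: fixed times.* For $t>0$ and $J=(\Delta_n[t/\Delta_n]-h,\,t]$,
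$$
\sqrt k\,\big(U(F,l)_t-U(F)_t\big)=\Xi^n(l)_{t-h}-\sqrt k\sum_{T_m\in J}Y_m.
$$
With probability tending to one, $J$ contains no atom with $\gamma_m>a$, and no atom at all if $r=0$. For $r>0$ the other atoms contribute at most $K\sqrt k\sum_{T_m\in J}\gamma_m^r$, whose mean is at most $Kk^{3/2}\Delta_n\to0$. The claim about (3.3) now follows from the remark after Lemma 5.5. ∎

### 5.7. Proof of Theorem 3.3

Fix $t$ and take $T\ge t$. We apply Lemma 5.5 with
$$
\zeta_m^n=k\,(Y_m^l)_{l=k,wk}\,1_{\Omega_t^A\cap\{T_m\le t\}},\qquad t_m^n=i_m\Delta_n.
$$
By (5.10), on $\Omega_n\cap\Omega_t^A$ the variable $kU(F,l)_t$ is the value at time $t-h$ of the corresponding component of the series. It is thus enough to check (A) and (B), and we argue on $\Omega_t^A\cap\{T_m\le t\}$.

*Step 1: condition (A).* By (5.12) we may suppose that $x_m\ne0$. As $F$ is $C^1$ near $\pi_m$ and $k\sqrt{\Delta_n}\to0$,
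$$
kY_m^l=kF(x_m,\widehat c^{\,l}_-,\widehat c^{\,l}_+)+o_{\mathbb P}(1).
$$
If $x_m\notin A$, the function $F(x_m,\cdot,\cdot)$ is identically $0$. If $x_m\in A$, then $c_{T_m-}=c_{T_m}$. In both cases, by (3.4), this function and its gradient vanish at $(c_{T_m-},c_{T_m})$. Taylor's formula gives
$$
kY_m^l=\frac k2\Big(F_{22}''(\pi_m)(e_-^l)^2+2F_{23}''(\pi_m)e_-^le_+^l+F_{33}''(\pi_m)(e_+^l)^2\Big)+o_{\mathbb P}(1).
$$
Lemma 5.4 gives (A), with the summands of $(\overline{\mathcal U}(V),\overline{\mathcal U}(\widehat V))$ as limits.

*Step 2: condition (B) in case (ii).* If $A$ is disjoint from a neighborhood of $0$, we are in case (i). Otherwise decrease $\varepsilon$ so that $[-\varepsilon,\varepsilon]\subset A$. A Taylor expansion in $z$ around $z=y$ gives
$$
|F(x,y,z)|\le K|x|^r(y-z)^2\qquad\text{for }|x|\le\varepsilon.
$$
If $m$ is selected and $\gamma_m\le a$, then $x_m\in A\setminus\{0\}$, so $c$ does not jump at $T_m$. For $i_m>l$ this means that $\widehat c^{\,l}_--\widehat c^{\,l}_+=e_-^l-e_+^l$. Hence
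$$
k|Y_m^l|\le K\gamma_m^r\,k\big((e_-^l)^2+(e_+^l)^2\big),
$$
and (B) follows from Lemma 5.3(c). ∎

## References

[1] Aït-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* **37** 2202–2244.

[2] Aït-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal–Getoor indices of a discretely observed process. *Ann. Statist.* **40** 1430–1464.

[3] Applebaum, D. (2009). *Lévy Processes and Stochastic Calculus*, 2nd ed. Cambridge Univ. Press.

[4] Bibinger, M. and Winkelmann, L. (2018). Common price and volatility jumps in noisy high-frequency data. *Electron. J. Stat.* **12** 2018–2073.

[5] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

[6] Boniece, B. C., Figueroa-López, J. E. and Zhou, T. (2025). Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.

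[7] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

[8] Ikeda, N. and Watanabe, S. (1989). *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland.

[9] Jacod, J., Klüppelberg, C. and Müller, G. (2012). Functional relationships between price and volatility jumps and their consequences for discretely observed data. *J. Appl. Probab.* **49** 901–914.

[10] Jacod, J., Klüppelberg, C. and Müller, G. (2017). Testing for non-correlation between price and volatility jumps. *J. Econometrics* **197** 284–297.

[11] Jacod, J. and Protter, P. (2012). *Discretization of Processes*. Springer.

[12] Jacod, J. and Todorov, V. (2010). Do price and volatility jump together? *Ann. Appl. Probab.* **20** 1425–1469.

[13] Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Stat.* **36** 270–296.

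[14] Rényi, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* **9** 215–228.
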